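# Row-wise backward stability without pivoting for sparse weighted and equality constrained least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row-wise backward error bounds of Powell and Reid and of Cox and Higham require column pivoting, which can turn a banded triangular factor into a full one. We show that $\min_{Bx=d}\|b-Ax\|_2$ can be solved row-wise backward stably with no pivoting at all. Our method is deterministic and runs in the working precision. It needs only the triangular factor from a normwise backward stable QR routine, with the rows and columns in any order fixed in advance. Suppose that a low degree polynomial in the dimensions times the unit roundoff $u$ is small, and that overflow and underflow do not occur. Then the computed vector exactly solves a problem with the same $b$ and $d$ in which every row of $A$ and $B$ has undergone a relative change of that order. The only other outcome is a correct report that $B$ is equally close to rank deficiency. There is no growth factor and no restriction on the row weights or the conditioning of $A$; the perturbation need not be sparse. All the factorizations have the same sparsity pattern, and their number is doubly logarithmic in $1/u$ and the range of the data.

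**Key words.** constrained least squares problem, weighted least squares problem, sparse QR factorization, row-wise backward stability, pivoting, regularization, iterative refinement

**AMS subject classifications.** 65F20, 65F50, 65G50

## 1. Introduction.

Our subject is the equality constrained least squares (LSE) problem

$$
\min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n},\quad m\ge1,\quad q:=p+m\ge n. \tag{1.1}
$$

We write

$$
C=\begin{bmatrix}B\\A\end{bmatrix},\qquad f=\begin{bmatrix}d\\b\end{bmatrix},
$$

and assume that the rows $c_i^T$ of $C$ are nonzero. By a solution we mean any minimizer. The case $p=0$ is the weighted least squares problem, with the weights absorbed into the rows. When the rows differ greatly in norm, a backward error that is small relative to $\|C\|_2$ can erase the light rows. One therefore wants each row to be perturbed by an amount that is small relative to itself.

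Powell and Reid [20] proved a bound of this kind for Householder QR factorization with row and column pivoting, and Cox and Higham [10] showed that row sorting can replace row pivoting. In [11], Cox and Higham carried the bound over to elimination methods for (1.1) by letting weights tend to infinity; see also Gulliksson [16] and Reid [21]. The result of [11] contains a growth factor whose bound is exponential in $n$, and its bound for $\Delta f$ contains a scalar $\phi$ that can be arbitrarily large.

For large problems the greater difficulty is the column pivoting itself. Let $n=2k$ and $p=0$, and let the rows of $A$ represent the linear forms

$$
x_{2j-1}-x_{2j},\quad 2x_{2j}\quad(j=1{:}\,k),\qquad 2(x_{2j}-x_{2j+2})\quad(j=1{:}\,k-1).
$$

Each even column is at distance at least 2 from the span of the others, while the odd columns have norm 1, so pivoting takes the even columns first. Their Gram matrix $G$ is an irreducible M-matrix. The Schur complement $I-G^{-1}$ thus has all its off-diagonal entries negative, and its Cholesky factor is full. The pivoted triangular factor has more than $n^2/8$ nonzeros, against at most $3n$ without pivoting.

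This conflict between stability and sparsity has a long history; see Barlow [2], Barlow and Handy [4], and Scott and Tůma [23]. Sparse QR factorization [15] fixes the column order from the sparsity pattern and gives up the row-wise bound. The augmented system method [1] relies on numerical pivoting. The method of weighting with deferred correction [3], [24] converges at a rate that depends on the problem. Hough and Vavasis [18] and Bobrovnikova and Vavasis [9] pursue the different aim of a forward error independent of the weights, using a pivoted dense factorization and an iteration for layered weights, respectively. We know of no method with a fixed sparse ordering that has been proved row-wise backward stable for all weights.

Cox and Higham [11, section 5] were surprised to see small row-wise backward errors from a code with no row interchanges. Their observation suggests asking whether interchanges of either kind are needed to guarantee such errors. We show that they are not. Given any QR routine with a sufficiently small normwise backward error $\gamma\ge qu$, our method computes an exact solution of a problem with

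$$
\|\Delta c_i\|_2=O(\sqrt q\,\gamma)\,\|c_i\|_2\quad(i=1{:}\,q),\qquad \Delta f=0, \tag{1.2}
$$

or else finds that such a perturbation makes $B$ rank deficient (Theorem 4.1). The routine is applied only to matrices with the pattern of $C$ stacked over the identity, and only a doubly logarithmic number of times (Theorem 5.1).

The idea reverses the limit taken in [11]. We cap all large weights, including the infinite ones, and add a regularization term tied to the cap. The cap is a small row-wise perturbation when it is high enough, and the regularization is one when the cap is low enough. These two ranges overlap, apart from cases that can be settled directly, and bisection finds a point of the overlap.

Several ingredients are known. Scaling the augmented system by a parameter is due to Björck [6], as is the analysis of the corrected seminormal equations [7]. The regularized augmented system was studied by Saunders [22] and is combined with weighting in [23, section 4.3]. Epperly, Meier, and Nakatsukasa [14] obtain normwise backward stability from a preconditioner and refinement. Dereziński, Nakatsukasa, and Rebrova [13] treat regularization as a backward error and show that iterations can reduce backward errors at a rate independent of conditioning. Our contribution is the choice of the cap, a device for keeping $f$ unperturbed, and a rounding error analysis that is uniform in the weights.

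## 2. A single step of the method.

From now on $\|\cdot\|$ is the 2-norm, $(\mu,x)$ is a stacked column vector, and the subscripts $B$ and $A$ select the first $p$ and last $m$ rows. Choose powers of two $\rho_i$ with $\sqrt q\,\|c_i\|\le\rho_i\le3\sqrt q\,\|c_i\|$, and put

$$
X=\operatorname{diag}(\rho_i)^{-1}C,\qquad h=\operatorname{diag}(\rho_i)^{-1}f,\qquad M=\operatorname{diag}(M_i)=\operatorname{diag}(0,\dots,0,\rho_{p+1}^{-2},\dots,\rho_q^{-2}).
$$

These quantities are formed without rounding, and $\|X\|_F\le1$. A vector $x$ solves (1.1) if and only if, for some $\lambda$,

$$
M\lambda+Xx=h,\qquad X^T\lambda=0. \tag{2.1}
$$

All the weights now reside in $M$. Perturbations of $X$ and $h$ that leave $M$ alone correspond to perturbations of the original data with

$$
\|\Delta c_i\|\le3\sqrt q\,\|\Delta X\|\,\|c_i\|,\qquad |\Delta f_i|\le3\sqrt q\,\|\Delta h\|\,\|c_i\|. \tag{2.2}
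$$

The next lemma is our test for backward stability. Its perturbations are of the type familiar from Waldén, Karlson, and Sun [25].

**Lemma 2.1.** *Suppose that*

$$
M\lambda+s=h,\qquad \|Xx-s\|\le\epsilon\|x\|,\qquad \|X^T\lambda\|\le\epsilon\|\lambda\|.
$$

(a) *The vector $x$ solves a perturbed problem with $\|\Delta X\|\le\epsilon$ and $\|\Delta h\|\le2\epsilon\|x\|$.*

(b) *If also $\lambda^Ts=0$, then $x$ solves a perturbed problem with $\|\Delta X\|\le2\epsilon$ and $\Delta h=0$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of $\lambda$, so that $\|\Pi X\|\le\epsilon$. For (a), take $\Delta X=-\Pi X$ and $\Delta h=(X+\Delta X)x-s$. Then (2.1) holds for the perturbed data.

For (b), take $\Delta X=-\Pi X+(I-\Pi)(s-Xx)x^+$, where $x^+$ is the pseudoinverse. Then $(X+\Delta X)^T\lambda=0$ and $(X+\Delta X)x=(I-\Pi)s=s$. This includes the case $x=0$, in which $s=0$. □

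Now fix a small $\delta>0$. For a parameter $\alpha>0$ consider the system

$$
K\begin{bmatrix}\mu\\x\end{bmatrix}=\begin{bmatrix}g\\0\end{bmatrix},\qquad K=\begin{bmatrix}\Lambda&X\\-X^T&\delta I\end{bmatrix},\qquad \Lambda=\alpha M+\delta I. \tag{2.3}
$$

Since $v^TKv\ge\delta\|v\|^2$ for all $v$, we have

$$
\|K^{-1}\|\le1/\delta. \tag{2.4}
$$

When $g=h$, the vector $x$ minimizes

$$
\sum_{i=1}^q\frac{(h-Xx)_i^2}{M_i+\delta/\alpha}+\alpha\delta\|x\|^2,
$$

so the weights $M_i^{-1/2}$ have been capped at $(\alpha/\delta)^{1/2}$. With $\lambda=\alpha\mu$ and $s=h-M\lambda$, the system reads

$$
Xx-s=-\delta\mu,\qquad X^T\mu=\delta x. \tag{2.5}
$$

Hence Lemma 2.1(a) applies with $\epsilon$ of order $\delta$ whenever $\|\mu\|$ and $\|x\|$ are comparable.

To solve (2.3) we factorize the computed version of

$$
W=\begin{bmatrix}\Lambda^{-1/2}X\\ \delta^{1/2}I\end{bmatrix}.
$$

Our only assumption on the factorization routine is that, for these matrices, it returns an $R$ that is triangular up to a fixed column permutation and satisfies

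$$
R^TR=(W+\Delta W)^T(W+\Delta W),\qquad \|\Delta W\|\le\gamma\|W\|_F, \tag{2.6}
$$

for a known $\gamma\ge qu$. Householder and Givens QR factorization satisfy (2.6) with $\gamma=O(qnu)$, whatever the order of the rows and columns [17, Chapter 19]. The orthogonal factor is not needed.

Let $\eta$ be a small power of two, an absolute constant fixed by the analysis. We take $\delta$ to be the power of two with

$$
\gamma/\eta^2\le\delta<2\gamma/\eta^2. \tag{2.7}
$$

Let $\mathrm{Pre}(t)$ denote $R^{-1}R^{-T}t$, computed by substitution. Let $\mathrm{Res}(g,x)$ return the pair $\mu=\Lambda^{-1}(g-Xx)$, $t=X^T\mu-\delta x$, computed as written.

**Procedure Solve$(g)$.** *This procedure approximates the solution of* (2.3). *Let $\ell=\lceil\log_2(1/\gamma)\rceil$.*

1. Set $y_0=0$. Repeat $\ell$ times: $(\mu,t)=\mathrm{Res}(g,y_0)$; $\ y_0\leftarrow y_0+\mathrm{Pre}(t)$.
2. Set $(\mu_0,t_0)=\mathrm{Res}(g,y_0)$. For $k=1{:}\,\ell$, compute
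$$
y_k=\mathrm{Pre}(t_{k-1}),\qquad(\mu_k,t)=\mathrm{Res}(0,y_k),\qquad t_k=t_{k-1}+t.
$$
3. Return $\sum_{k=0}^{\ell}(\mu_k,y_k)$, summed from $k=\ell$ down to $k=0$.

The two phases have different purposes. The first recomputes the residual and produces a few correct digits. The second only updates the residual, so the rounding error in $Xy_0$ is committed once and then acts as a fixed perturbation of $g$.

## 3. The complete method.

Given $\alpha$ and a triple $P=(\lambda,s,x)$, write $\mu=\lambda/\alpha$ and $v=(\mu,x)$. We call $P$ a *trial point at $\alpha$* if

$$
M\lambda+s=h,\qquad \|Xx-s\|\le2\delta\|v\|,\qquad \|X^T\mu\|\le2\delta\|v\|. \tag{3.1}
$$

If $h\ne0$ then necessarily $v\ne0$. Each trial point will be labeled *high* or *low* in such a way that

$$
\text{high}\ \Rightarrow\ \|x\|\ge\|v\|/2,\qquad\text{low}\ \Rightarrow\ \|\mu\|\ge\|v\|/2. \tag{3.2}
$$

A trial point that satisfies both inequalities is *balanced*. It then meets the hypotheses of Lemma 2.1 with $\epsilon=4\delta$.

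In the basic method, we test a value of $\alpha$ by factorizing $W$ and computing $(\widehat\mu,\widehat x)=\mathrm{Solve}(h)$. The label is high if $\|\widehat x\|>\|\widehat\mu\|$, and low otherwise. We regard $p=0$ as a case of $d=0$.

**Algorithm CW (capped weights).** *The input is the problem* (1.1).

1. If $f=0$, return $0$. If $d=0$, set $\theta=1$. Otherwise let $\theta$ be a power of two between $1+\|h_A\|/\|h_B\|$ and three times this number. Set
$$
\alpha_1=\frac{\delta}{\max_iM_i},\qquad\alpha_2=\frac{\theta}{\delta\min_{i>p}M_i}.
$$
2. If the trial point at $\alpha_1$ is high, return its $x$.
3. If the trial point at $\alpha_2$ is low, then return $0$ when $d=0$, and stop with a report of rank deficiency when $d\ne0$.
4. While $\alpha_2>(1+\eta)\alpha_1$, test $\alpha=\sqrt{\alpha_1\alpha_2}$. Let it replace $\alpha_1$ if the label is low and $\alpha_2$ if the label is high.
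5. Return the $x$ of the trial point at $\alpha_2$.

Algorithm CW perturbs $f$. To avoid this we need $\lambda^Ts=0$, whereas (2.5) gives $\mu^Ts=\delta(\|x\|^2+\|\mu\|^2)$. The remedy is to reverse one sign and aim for

$$
Xx-s=+\delta\mu,\qquad X^T\mu=\delta x. \tag{3.3}
$$

Now $\mu^Ts=\delta(\|x\|^2-\|\mu\|^2)$, so orthogonality and balance are achieved together.

System (3.3) can be written $Kv=(h+2\delta\mu,0)$. For any $a$, the first block of $K^{-1}(\delta a,0)$ is $Ha$, where

$$
H=\delta(\Lambda+XX^T/\delta)^{-1},\qquad 0\prec H\preceq I.
$$

Thus we need to solve $T\mu=z$, where $z$ is the first block of $K^{-1}(h,0)$ and $T=I-2H$. The matrix $T$ is symmetric, $\|T\|\le1$, and we compute $Ta$ by subtracting the first block of $\mathrm{Solve}(2\delta a)$ from $a$. Although $T$ may be singular, a backward error of order $\eta$ is sufficient, and a bounded number of Landweber steps provides it.

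**Procedure Shift.** *This procedure computes a trial point that approximately satisfies* (3.3).

1. Compute $(z,x^0)=\mathrm{Solve}(h)$.
2. Set $a=0$ and $r=z$. While $\|r\|>\eta\|z\|$:
   - compute $t=Tr$;
   - if $\|t\|\le\eta\|r\|$, set $a=r/\eta^2$ and leave the loop;
   - otherwise set $a\leftarrow a+t$ and $r\leftarrow r-Tt$.
3. Compute $(\widehat\mu,x)=(z,x^0)+\mathrm{Solve}(2\delta a)$.
4. For $i=1{:}\,q$, define
$$
\begin{aligned}
\lambda_i&=fl(\alpha\widehat\mu_i),& s_i&=h_i-M_i\lambda_i&&\text{if }\alpha M_i\le1,\\
s_i&=fl\big((Xx)_i-\delta\widehat\mu_i\big),&\lambda_i&=h_i/M_i-s_i/M_i&&\text{if }\alpha M_i>1.
\end{aligned}
$$
The differences in the second column are stored unevaluated.
5. Label $(\lambda,s,x)$ high if $\lambda^Ts>0$ and low if $\lambda^Ts<0$.

Every nonzero $M_i$ is a power of two, so $M\lambda+s=h$ holds exactly. Moreover, $\lambda^Ts$ is a sum of $O(q)$ products of floating point numbers. Such a sum can be evaluated in the working precision with relative error at most $2u$, and hence with the correct sign. One splits each product exactly into two numbers [12] and applies Priest's doubly compensated summation. The latter has this accuracy for up to $1/(8u)$ terms and costs a sort and $O(q)$ operations [17, section 4.3].

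**Algorithm CW0.** *Run Algorithm CW with trial points supplied by Shift, returning $x$ at once if one of them has $\lambda^Ts=0$. Replace step* 5 *by the following.*

Let $P_j=(\lambda_j,s_j,x_j)$ be the trial point at $\alpha_j$, and put $v_j=(\lambda_j/\alpha_1,x_j)$ for $j=1,2$. On the line $P(\xi)=(1-\xi)P_2+\xi P_1$, consider the quadratic

$$
Q(\xi)=\lambda(\xi)^Ts(\xi)=Q(0)+\beta\xi-\zeta\xi^2,\qquad\zeta=(\lambda_1-\lambda_2)^TM(\lambda_1-\lambda_2)\ge0.
$$

It satisfies $Q(0)>0>Q(1)$.

- (a) If $v_1^Tv_2\ge0$, return $x(\xi)$, where $\xi$ is the root of $Q$ in $(0,1)$.
- (b) If $v_1^Tv_2<0$ and $\zeta>0$, return $x(\xi)$, where $\xi$ is the negative root of $Q$.
- (c) Otherwise return $\widehat x=2^j(x_2-x_1)$, with $j$ large enough that $\delta\|\widehat x\|\ge\|h\|$.

In case (a) we first compute $\tau=\xi/(1-\xi)$ as the positive root of

$$
Q(0)+(\lambda_1^Ts_2+\lambda_2^Ts_1)\,\tau+Q(1)\,\tau^2=0,
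$$

and then use $\xi=\tau/(1+\tau)$ and $1-\xi=1/(1+\tau)$. The coefficients of both quadratics are evaluated by the accurate summation just described. Their roots are found from the cancellation-free form of the quadratic formula.

## 4. Numerical stability.

We assume binary floating point arithmetic with rounding to nearest, unit roundoff $u$, and no overflow or underflow. Our main result is as follows.

**Theorem 4.1.** *There are absolute constants $\eta>0$ and $c_0$ with the following property. Let the factorization routine satisfy* (2.6) *with $\gamma\ge qu$ and $\sqrt q\,\gamma\le\eta^5$. Then, for every problem* (1.1) *with nonzero rows, Algorithm CW0 terminates in one of two ways.*

(i) *It returns an exact solution $\widehat x$ of*

$$
\min_{(B+\Delta B)x=d}\|b-(A+\Delta A)x\|,
$$

*where the rows of the perturbation satisfy*

$$
\|\Delta c_i\|\le c_0\sqrt q\,\gamma\,\|c_i\|,\qquad i=1{:}\,q. \tag{4.1}
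$$

(ii) *It reports rank deficiency, and $\operatorname{rank}(B+\Delta B)<p$ for some $\Delta B$ whose rows satisfy* (4.1).

*Outcome* (ii) *cannot occur when $d=0$, and in particular when there are no constraints.*

The simpler algorithm needs neither Shift nor accurate summation, and its guarantee is only a little weaker.

**Theorem 4.2.** *Under the same hypotheses, the same conclusions hold for Algorithm CW, except that in* (i) *the vector $f$ is replaced by $f+\Delta f$ with $|\Delta f_i|\le c_0\sqrt q\,\gamma\,\|c_i\|\,\|\widehat x\|$.*

In the proofs, the constants implied by $O(\cdot)$ are absolute and do not depend on $\eta$. We impose finitely many conditions of the form "$O(\eta)$ is less than a given constant," and these determine $\eta$. In a vector equation, $O(\cdot)$ denotes a vector of that 2-norm. The hypotheses and (2.7) give

$$
u/\delta\le\gamma/\delta\le\eta^2,\qquad u\le\eta^5,\qquad\sqrt n\,\delta\le2\eta^3.
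$$

The norms used in comparisons are computed with relative error $O(\gamma)$, and the estimates below allow for this.

We begin with Solve. The matrix $\Lambda$ can be arbitrarily large, so the computed vector itself need not have a small residual. A vector close to it does.

**Lemma 4.3.** *Let $v=K^{-1}(g,0)$ and let $\widehat v$ be the output of $\mathrm{Solve}(g)$. There is a vector $\widetilde v$ such that*

$$
\|\widehat v-\widetilde v\|=O(\gamma)\|v\|,\qquad\|K\widetilde v-(g,0)\|=O(\gamma)\|v\|.
$$

*Consequently $\widehat v$ and $\widetilde v$ are both within $O(\eta^2)\|v\|$ of $v$.*

*Proof.* Let $N=X^T\Lambda^{-1}X+\delta I$, so that $N\succeq\delta I$ and $\operatorname{trace}N\le1/\delta+n\delta\le2/\delta$. Define

$$
\|x\|_+=(x^TNx/\delta)^{1/2},\qquad\|t\|_-=(t^TN^{-1}t/\delta)^{1/2}.
$$

Then $\|Nx\|_-=\|x\|_+$. Since $\Lambda\succeq\delta I$ and $\|\Lambda^{-1/2}XN^{-1/2}\|\le1$, we have

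$$
\begin{gathered}
\|x\|\le\|x\|_+\le\frac{\sqrt2}{\delta}\|x\|,\qquad\frac{\|t\|}{\sqrt2}\le\|t\|_-\le\frac{\|t\|}{\delta},\\
\|\Lambda^{-1}Xx\|\le\|x\|_+,\qquad\|X^T\Lambda^{-1}e\|_-\le\frac{\|e\|}{\delta}.
\end{gathered} \tag{4.2}
$$

*Errors in Pre.* The errors in forming and factorizing $W$ amount to a perturbation of $W$ of norm $O(\gamma\delta^{-1/2})$, and $\|N^{-1/2}\|\le\delta^{-1/2}$. Hence the singular values of $RN^{-1/2}$ are $1+O(\eta^2)$, and $\|R\|_F=O(\delta^{-1/2})$.

By the backward stability of substitution [17, Theorem 8.5], the computed $y=\mathrm{Pre}(t)$ satisfies $(R+\Delta_1)^T(R+\Delta_2)y=t$ with $\|\Delta_j\|=O(nu)\|R\|_F$. The matrix of this system is therefore $N^{1/2}(I+F)N^{1/2}$ with $\|F\|=O(\eta^2)$. It follows that

$$
\|\mathrm{Pre}(t)-N^{-1}t\|_+=O(\eta^2)\|t\|_-. \tag{4.3}
$$

*Errors in Res.* Write $v=(\mu_*,x_*)$. In a call $\mathrm{Res}(g,x)$ we have $fl(Xx)=Xx+e$ with $\|e\|=O(\gamma)\|x\|$. Define the exact vector $\widetilde\mu=\Lambda^{-1}(g-Xx-e)$. The computed $\mu$ agrees with $\widetilde\mu$ to componentwise relative error $O(u)$, and

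$$
\Lambda\widetilde\mu+Xx=g-e,\qquad t=X^T\widetilde\mu-\delta x+e',\qquad\|e'\|=O(\gamma)(\|\widetilde\mu\|+\|x\|). \tag{4.4}
$$

Subtracting (2.3) gives

$$
\widetilde\mu=\mu_*+\Lambda^{-1}X(x_*-x)-\Lambda^{-1}e,\qquad t-N(x_*-x)=e'-X^T\Lambda^{-1}e.
$$

With $\omega=\|v\|+\|x-x_*\|_+$, the inequalities (4.2) now yield

$$
\|x\|+\|\widetilde\mu\|=O(\omega),\qquad\|t-N(x_*-x)\|_-=O(\eta^2)\,\omega. \tag{4.5}
$$

*First phase.* Let $E=\|y_0-x_*\|_+$ before a step. By (4.3) and (4.5), the exact sum $y_0+\mathrm{Pre}(t)$ is within $O(\eta^2)(E+\|v\|)$ of $x_*$ in the norm $\|\cdot\|_+$. Rounding the sum contributes $O(u/\delta)(E+\|v\|)$ in that norm. The new error is therefore at most $E/2+O(\eta^2)\|v\|$. Initially $E\le\sqrt2\|v\|/\delta$, and $2^{-\ell}\le\gamma$, so the phase ends with $E=O(\eta^2)\|v\|$.

*Second phase.* Let $\widetilde\mu_k$ be the exact vector associated with the call that produces $\mu_k$. By (4.5), $\|t_0\|_-$, $\|y_0\|$, and $\|\widetilde\mu_0\|$ are $O(\|v\|)$. For $k\ge1$ apply (4.5) with right-hand side zero, for which $\omega=\|y_k\|_+$. Together with (4.3), this gives

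$$
\|t_{k-1}+t\|_-=O(\eta^2)\|t_{k-1}\|_-.
$$

Rounding the sum changes this norm by a factor $1+O(u/\delta)$. Hence $\|t_k\|_-\le\|t_{k-1}\|_-/2$, and

$$
\|t_k\|+\|y_k\|+\|\widetilde\mu_k\|=O(2^{-k})\|v\|. \tag{4.6}
$$

Put $\widetilde v=\sum_{k=0}^\ell(\widetilde\mu_k,y_k)$. Summing (4.4) and using (4.6), we obtain

$$
K\widetilde v=(g,-t_\ell)+O(\gamma)\|v\|=(g,0)+O(\gamma)\|v\|.
$$

In step 3 the partial sum ending at index $k$ has norm $O(2^{-k})\|v\|$, so $\|\widehat v-\widetilde v\|=O(u)\|v\|$. The last assertion of the lemma follows from (2.4). □

The next lemma justifies the early exits of both algorithms.

**Lemma 4.4.** *Suppose that the trial points satisfy* (3.1) *and* (3.2). *A vector returned in step* 2 *or* 3 *of Algorithm CW solves a problem with $\|\Delta X\|=O(\delta)$ and $\Delta h=0$. If rank deficiency is reported, then $X_B$ is within $O(\delta)$ of a matrix of rank less than $p$.*

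*Proof.* In step 2 we have $\|\alpha_1M\|=\delta$, and so

$$
\|Xx-h\|\le\|Xx-s\|+\|\alpha_1M\mu\|\le3\delta\|v\|\le6\delta\|x\|.
$$

Apply Lemma 2.1(b) to the triple $(0,h,x)$.

In step 3 we have $\|\mu\|\ge\|v\|/2$, $\|s\|\le2\|v\|$, and $s_B=h_B$. Also $\alpha_2M_i\ge\theta/\delta$ for $i>p$. Any $\mu'$ with $\|\mu'-\mu\|\le2\delta\|v\|$ is nonzero and satisfies

$$
\|X^T\mu'\|\le4\delta\|v\|\le16\delta\|\mu'\|. \tag{4.7}
$$

If $d=0$, take $\mu'_B=\mu_B$ and $\mu_i'=\mu_i+s_i/(\alpha_2M_i)$ for $i>p$. Then (4.7) holds and $\alpha_2M\mu'=h$. Apply Lemma 2.1(b) to the triple $(\alpha_2\mu',0,0)$.

If $d\ne0$, then $\|h_B\|\le2\|v\|$, so $\|h_A-s_A\|\le2\theta\|v\|$. Since $\mu_i=(h_i-s_i)/(\alpha_2M_i)$ for $i>p$, it follows that $\|\mu_A\|\le2\delta\|v\|$. Thus (4.7) holds for $\mu'=(\mu_B,0)$, which gives $\|X_B^T\mu_B\|\le16\delta\|\mu_B\|$. □

*Proof of Theorem 4.2.* At each $\alpha$, take $\widetilde\mu$ from Lemma 4.3 and consider the triple $(\alpha\widetilde\mu,\,h-\alpha M\widetilde\mu,\,\widehat x)$. It satisfies (2.5) up to errors $O(\eta^2)\delta\|v\|$. It is therefore a trial point, and its label satisfies (3.2). Lemma 4.4 covers steps 2 and 3.

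Suppose that step 5 is reached. Let $v^{(j)}=(\mu^{(j)},x^{(j)})$ be the exact solution of (2.3) at $\alpha_j$ with $g=h$, and put $k=\alpha_2/\alpha_1=1+O(\eta)$. If $K_1$ is the matrix at $\alpha_1$, then

$$
K_1\,(k\mu^{(2)},x^{(2)})=(h,0)+(k-1)\,\delta\,(\mu^{(2)},-x^{(2)}).
$$

By (2.4), $\|v^{(1)}-v^{(2)}\|=O(\eta)\|v^{(2)}\|$. The two labels and Lemma 4.3 give

$$
\|\mu^{(1)}\|\ge\|x^{(1)}\|-O(\eta^2)\|v^{(1)}\|,\qquad\|x^{(2)}\|\ge\|\mu^{(2)}\|-O(\eta^2)\|v^{(2)}\|.
$$

Hence $\|x^{(2)}\|$ and $\|\mu^{(2)}\|$ differ by $O(\eta)\|v^{(2)}\|$, and the trial point at $\alpha_2$ is balanced. The theorem follows from Lemma 2.1(a), (2.2), and (2.7). □

For Algorithm CW0 we measure how far an arbitrary triple $P=(\lambda,s,x)$ is from satisfying (3.3) by the seminorm

$$
D_\alpha(P)=\delta^{-1}\|(e_1,e_2)\|,\qquad e_1=Xx-s-\delta\mu,\quad e_2=X^T\mu-\delta x.
$$

We have the identity

$$
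\mu^Ts=\delta(\|x\|^2-\|\mu\|^2)+x^Te_2-\mu^Te_1,
$$

and $|x^Te_2-\mu^Te_1|\le\delta D_\alpha(P)\|v\|$. Consequently, if $D_\alpha(P)\le\|v\|/2$, then the two inequalities in (3.1) hold, and

$$
\lambda^Ts\ge0\ \Rightarrow\ \|x\|\ge\|v\|/2,\qquad\lambda^Ts\le0\ \Rightarrow\ \|\mu\|\ge\|v\|/2. \tag{4.8}
$$

**Lemma 4.5.** *Procedure Shift makes $O(\eta^{-3})$ calls to Solve, and its output $P$ satisfies $D_\alpha(P)=O(\eta)\|v\|$.*

*Proof.* By Lemma 4.3 and (2.4), each product $Ty$ is computed with error $O(\eta^2)\|y\|$. We first show that step 2 ends with

$$
\|Ta-z\|=O(\eta)\|a\|. \tag{4.9}
$$

This is trivial if $z=0$. Otherwise consider a complete pass through the loop, in which $\|t\|\ge(1-O(\gamma))\eta\|r\|$. The new residual is

$$
r'=r-Tt+O(\eta^2)\|t\|+O(u)\|r\|=r-Tt+O(\eta^2)\|t\|.
$$

By symmetry, $r^TTt=\|t\|^2+O(\eta^2)\|r\|\|t\|$. Since $\|T\|\le1$,

$$
\|r'\|^2\le\|r\|^2-\|t\|^2+O(\eta^2)\|r\|\|t\|\le\|r\|^2-\|t\|^2/2.
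$$

Thus $\|r\|-\|r'\|\ge\|t\|^2/(4\|r\|)\ge\eta\|t\|/5$, and the sum of $\|t\|$ over all complete passes is at most $5\|z\|/\eta$. Each term is at least $\eta^2\|z\|/2$, so there are $O(\eta^{-3})$ passes. During these passes $\|a\|=O(\|z\|/\eta)$.

The vector $z-Ta-r$ is initially zero, and one pass changes it by $O(\eta^2)\|t\|+O(u/\eta)\|z\|$. Its norm therefore remains

$$
O(\eta+u\eta^{-4})\|z\|=O(\eta)\|z\|.
$$

If the loop ends because $r$ is small, then $\|Ta-z\|=O(\eta)\|z\|$ and $\|a\|\ge\|Ta\|\ge\|z\|/2$, which gives (4.9). If it ends with $a=r/\eta^2$, then $\|Ta\|$ and $\|z\|$ are both $O(\eta)\|a\|$, and (4.9) again holds.

Now let $v^0=K^{-1}(h,0)$ and $\omega=\|v^0\|+\|a\|$. Note that $\|K^{-1}(2\delta a,0)\|\le2\|a\|$. Let $\widetilde v=(\widetilde\mu,\widetilde x)$ be the sum of the two vectors that Lemma 4.3 supplies for steps 1 and 3. Then

$$
(\widehat\mu,x)=\widetilde v+O(\gamma)\omega,\qquad K\widetilde v=(h+2\delta a,0)+O(\gamma)\omega.
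$$

Moreover, by (4.9),

$$
\widetilde\mu=z+2Ha+O(\eta^2)\omega=a+(z-Ta)+O(\eta^2)\omega=a+O(\eta)\omega.
$$

With $\widetilde s=h-\alpha M\widetilde\mu$, it follows that

$$
X\widetilde x-\widetilde s-\delta\widetilde\mu=2\delta(a-\widetilde\mu)+O(\gamma)\omega=O(\eta)\delta\omega,\qquad X^T\widetilde\mu-\delta\widetilde x=O(\gamma)\omega. \tag{4.10}
$$

The output of step 4 satisfies $s_i-\widetilde s_i=-\alpha M_i(\mu_i-\widetilde\mu_i)$ for every $i$. On the rows with $\alpha M_i\le1$, the vector $\mu-\widetilde\mu$ has norm $O(\gamma)\omega$, and hence so has $s-\widetilde s$. On the other rows, $s-\widetilde s$ has norm $O(\eta)\delta\omega$ by (4.10), and hence so has $\mu-\widetilde\mu$. Substituting into (4.10) gives $D_\alpha(P)=O(\eta)\omega$.

Finally, $\|a\|\le\|v\|+O(\eta)\omega$ and $\|v^0\|\le\|v\|+2\|a\|+O(\eta)\omega$. Therefore $\omega=O(\|v\|)$. □

*Proof of Theorem 4.1.* By Lemma 4.5 and (4.8), Shift produces trial points whose labels satisfy (3.2). Lemma 4.4 covers steps 2 and 3. A trial point with $\lambda^Ts=0$ is balanced by (4.8), so Lemma 2.1(b) applies to it.

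It remains to treat the last step, in which we measure every triple with $\alpha=\alpha_1$. For $P_2$ this multiplies $\mu$ by $k=\alpha_2/\alpha_1=1+O(\eta)$, and replaces $e_1$ and $e_2$ by

$$
e_1-(k-1)\delta\mu\qquad\text{and}\qquad ke_2+(k-1)\delta x.
$$

Hence $D_{\alpha_1}(P_j)=O(\eta)\|v_j\|$ for $j=1,2$.

The inner product $v_1^Tv_2$ is computed with error $O(\gamma)\|v_1\|\|v_2\|$. In cases (a) and (b), the choice of root therefore ensures that

$$
\xi(1-\xi)\,v_1^Tv_2\ge-O(\gamma)\,|\xi(1-\xi)|\,\|v_1\|\|v_2\|.
$$

This rules out serious cancellation in $v(\xi)=(1-\xi)v_2+\xi v_1$:

$$
S:=|1-\xi|\,\|v_2\|+|\xi|\,\|v_1\|\le2\|v(\xi)\|.
$$

Because $D_{\alpha_1}$ is a seminorm, $D_{\alpha_1}(P(\xi))=O(\eta)S\le\|v(\xi)\|/2$. Also $M\lambda(\xi)+s(\xi)=h$ and $\lambda(\xi)^Ts(\xi)=0$. By (4.8), $P(\xi)$ is a balanced trial point.

Each quadratic that we solve has first and last coefficients of opposite sign, so its discriminant is a sum of nonnegative terms. The coefficients have relative error $O(u)$, and hence so does the computed root. Both $\xi$ and $1-\xi$ are then obtained without cancellation, with relative error $O(u)$. The returned vector satisfies

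$$
\|\widehat x-x(\xi)\|=O(u)S=O(u)\|x(\xi)\|.
$$

Thus $(\lambda(\xi),s(\xi),\widehat x)$ satisfies the hypotheses of Lemma 2.1(b) with $\epsilon=5\delta$.

In case (c), $\zeta=0$ implies $M(\lambda_1-\lambda_2)=0$, and so $s_1=s_2$. Write $P_2-P_1=(\lambda,0,x)$ and $v=v_2-v_1$. As before, $\|v_1\|+\|v_2\|\le2\|v\|$, whence $D_{\alpha_1}(P_2-P_1)\le\|v\|/2$. By (4.8), $\|x\|\ge\|v\|/2>0$, and therefore $\|Xx\|\le2\delta\|v\|\le4\delta\|x\|$. The computed difference $x_2-x_1$ has relative error at most $u$. The choice of $j$ then gives $\|X\widehat x-h\|\le6\delta\|\widehat x\|$, and Lemma 2.1(b) applies to $(0,h,\widehat x)$.

In every case $\|\Delta X\|=O(\delta)$ and $\Delta h=0$. By (2.2) and (2.7), the bound (4.1) holds with $c_0=O(\eta^{-2})$. □

## 5. Cost for sparse problems.

We now regard $\eta$ as fixed. Let $\Omega$ be the largest ratio between two row norms of $C$ or between the moduli of two nonzero entries of $f$. Let $\mathcal F$ bound the cost of one call of the factorization routine on a matrix with the pattern of $W$, and let $\operatorname{nnz}(R)$ be the number of entries in the pattern of its output. The pattern of $W$ does not depend on $\alpha$, and $W^TW$ has the same off-diagonal structure as $C^TC$. One ordering and one symbolic analysis therefore serve for the whole computation.

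**Theorem 5.1.** *Under the hypotheses of Theorem* 4.1, *Algorithms CW and CW0 use at most*

$$
L=\log_2\log_2(\Omega/u)+O(1)
$$

*factorizations. The total number of operations is*

$$
O\Big(L\big[\mathcal F+(\operatorname{nnz}(C)+\operatorname{nnz}(R))\log(1/u)\big]\Big).
$$

*Proof.* We have $\theta=O(\sqrt q\,\Omega^2)$, and the nonzero $M_i$ differ by factors of at most $9\Omega^2$. Since $\delta\ge u$ and $q\le1/u$, the initial value of $\log(\alpha_2/\alpha_1)$ is $O(\log(\Omega/u))$. Each bisection step halves this quantity up to an error $O(u)$, which gives the bound on $L$.

Each value of $\alpha$ requires one factorization and, by Lemma 4.5, $O(1)$ calls to Solve. Each call uses $O(\log(1/u))$ matrix–vector products and triangular solves. The sorts for accurate summation cost $O(q\log q)=O(q\log(1/u))$. □

For data stored in a format with $e$ exponent bits and at most $2^e$ significand bits, $L\le e+O(1)$. We give three consequences, each under the hypotheses of Theorem 4.1.

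1. **Band matrices.** Suppose that the nonzeros of each row lie within $w$ consecutive columns. Ordering the rows of $W$ by their first nonzero gives $\mathcal F=O(qw^2)$ for Givens QR factorization [8, Chapter 6]. The bound (4.1) is then attained in $O\big(Lqw(w+\log(1/u))\big)$ operations. For fixed bandwidth and floating point format this is linear in the size of the problem. The pivoted factor in section 1 needs quadratic storage already for $w=3$.

2. **General patterns.** Any fill-reducing order can be used with the method of George and Heath [15], or with any other QR code that satisfies (2.6). The weights have no influence on the fill.

3. **Cholesky factorization.** If arithmetic with unit roundoff $O(u^2)$ is available, sparse Cholesky factorization can replace QR. Form $W^TW$, factorize it in that arithmetic, and round the factor $R_0$ to the working precision. The factorization runs to completion because $W^TW$ has condition number $O(\delta^{-2})$ and $\delta\ge qu/\eta^2$. It gives $R_0^TR_0=W^TW+E$ with $\|E\|=O(qu^2)\|W\|_F^2$ [17, Chapter 10].

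   Positive semidefinite matrices satisfy $\|G_1^{1/2}-G_2^{1/2}\|\le\|G_1-G_2\|^{1/2}$ [5, Theorem X.1.1]. The polar decomposition of $W$ then shows that (2.6) holds with $\gamma=O(qu)$, so the row-wise backward error is $O(q^{3/2}u)$. If, for example, the graph of $C^TC$ is planar, nested dissection [19] gives $\mathcal F=O(q+n^{3/2})$ and $\operatorname{nnz}(R)=O(n\log n)$.

## 6. Concluding remarks.

Row-wise backward stability does not require pivoting. When $\sqrt q\,\gamma$ is small and the constraints are numerically independent, it can be obtained for all weights from a normwise stable triangular factor with a fixed sparsity structure. Compared with the bound in [11], the growth factor, the scalar $\phi$, and the perturbation of the right-hand side have all disappeared. The price is a doubly logarithmic number of factorizations, together with refinement steps.

The results have some limitations. The matrix perturbation has rank at most two but is generally dense, and we do not claim that it is small column by column. Like any row-wise bound, (4.1) does not ensure a small forward error when the solution depends on exact zeros or exact linear relations among the heavy rows. A dense row of $C$ makes $R$ dense, as it does in ordinary sparse QR factorization. Finally, we have not optimized the constants and we report no numerical experiments. The choice (2.7) and the iteration counts are designed for the worst case, and suitable practical values remain to be determined.

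## References

[1] M. Arioli, I. S. Duff, and P. P. M. de Rijk, *On the augmented system approach to sparse least-squares problems*, Numer. Math., 55 (1989), pp. 667–684.

[2] J. L. Barlow, *Stability analysis of the G-algorithm and a note on its application to sparse least squares problems*, BIT, 25 (1985), pp. 507–520.

[3] J. L. Barlow, *Error analysis and implementation aspects of deferred correction for equality constrained least squares problems*, SIAM J. Numer. Anal., 25 (1988), pp. 1340–1358.

[4] J. L. Barlow and S. L. Handy, *The direct solution of weighted and equality constrained least-squares problems*, SIAM J. Sci. Stat. Comput., 9 (1988), pp. 704–716.

[5] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[6] Å. Björck, *Iterative refinement of linear least squares solutions* I, BIT, 7 (1967), pp. 257–278.

[7] Å. Björck, *Stability analysis of the method of seminormal equations for linear least squares problems*, Linear Algebra Appl., 88/89 (1987), pp. 31–48.

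[8] Å. Björck, *Numerical Methods for Least Squares Problems*, SIAM, Philadelphia, 1996.

[9] E. Y. Bobrovnikova and S. A. Vavasis, *Accurate solution of weighted least squares by iterative methods*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1153–1174.

[10] A. J. Cox and N. J. Higham, *Stability of Householder QR factorization for weighted least squares problems*, in Numerical Analysis 1997, Pitman Res. Notes Math. Ser. 380, Addison Wesley Longman, Harlow, 1998, pp. 57–73.

[11] A. J. Cox and N. J. Higham, *Row-wise backward stable elimination methods for the equality constrained least squares problem*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 313–326.

[12] T. J. Dekker, *A floating-point technique for extending the available precision*, Numer. Math., 18 (1971), pp. 224–242.

[13] M. Dereziński, Y. Nakatsukasa, and E. Rebrova, *Towards universal convergence of backward error in linear system solvers*, arXiv:2604.16075, 2026.

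[14] E. N. Epperly, M. Meier, and Y. Nakatsukasa, *Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers*, arXiv:2406.03468, 2024.

[15] A. George and M. T. Heath, *Solution of sparse linear least squares problems using Givens rotations*, Linear Algebra Appl., 34 (1980), pp. 69–83.

[16] M. Gulliksson, *Backward error analysis for the constrained and weighted linear least squares problem when using the weighted QR factorization*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 675–687.

[17] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[18] P. D. Hough and S. A. Vavasis, *Complete orthogonal decomposition for weighted least squares*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 369–392.

[19] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

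[20] M. J. D. Powell and J. K. Reid, *On applying Householder transformations to linear least squares problems*, in Proceedings of the IFIP Congress 1968, North-Holland, Amsterdam, 1969, pp. 122–126.

[21] J. K. Reid, *Implicit scaling of linear least squares problems*, BIT, 40 (2000), pp. 146–157.

[22] M. A. Saunders, *Solution of sparse rectangular systems using LSQR and CRAIG*, BIT, 35 (1995), pp. 588–604.

[23] J. Scott and M. Tůma, *Solving large linear least squares problems with linear equality constraints*, arXiv:2106.13142, 2021.

[24] C. F. Van Loan, *On the method of weighting for equality-constrained least-squares problems*, SIAM J. Numer. Anal., 22 (1985), pp. 851–864.

[25] B. Waldén, R. Karlson, and J.-G. Sun, *Optimal backward perturbation bounds for the linear least squares problem*, Numer. Linear Algebra Appl., 2 (1995), pp. 271–286.
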